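# DIMENSION-FREE INFERENCE OF RATE CONSTANTS FOR REVERSIBLE MARKOV JUMP PROCESSES AT A FIXED SAMPLING INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$ rate constants of a reversible Markov jump process are estimated from stationary data sampled at a fixed, arbitrarily long interval $\Delta$. The rate constants are assumed to be bounded above and below. They must also be visible in $L$ pairs of observables that change at bounded rate, a condition that can be checked on the data. We show that a sequence of linear programs, which needs no accurate initial guess, recovers every rate constant to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log 2L)$ observations. The implied constant depends on $\Delta$ and on the assumed bounds, but not on the number of states or the mixing time. This holds for a single trajectory if the jumps are local. It holds for arbitrary jumps if the equilibrium ratios are known and $\lceil\log_2(1/\varepsilon)\rceil$ independent trajectories are given. In the remaining cases it holds with an extra factor $p^2$. For local jumps, a second estimator brings the dependence on $\Delta$ down to $\exp(O(\Delta\log 2\Delta))$, and a factor $e^{\Delta}$ is shown to be unavoidable.

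**Key words.** Markov jump process, generator, detailed balance, low-frequency data, linear program

**AMS subject classifications.** 62M05, 60J27, 60K35, 90C05

## 1. Introduction.

Lattice gases, kinetic spin models and reaction networks are Markov jump processes with very many states. Their generator $Q$ is nevertheless specified by a moderate number of rate constants, one for each type of jump. A lattice with a thousand sites has at least $2^{1000}$ states, but may have only a few thousand rate constants. This paper concerns the inference of these constants from snapshots taken at a fixed interval $\Delta$.

If $\Delta$ is short, the jumps can essentially be counted. If $\Delta$ is long, each site jumps many times between snapshots, and one must invert the map $Q\mapsto e^{\Delta Q}$. The likelihood is then not concave in general, and its maximizer may be non-unique or fail to exist [3]. For general matrices the inversion is NP-hard [8]. Crommelin and Vanden-Eijnden [7] proposed to estimate the spectrum of the transition matrix and to fit a generator to its reliable part by convex optimization. Their aim was a method that tolerates both long sampling intervals and large state spaces. However, it starts from the matrix of transition counts, which is of little use when hardly any state is observed twice.

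For reversible processes the inverse is unique [12], so the issue is its stability. For reversible diffusions, stability estimates and convergence rates are known [10, 17, 1], with constants that depend on the dimension and the domain. For many-body systems, logarithmic sample sizes have been obtained from continuous observation [5, 9] and from experiments at short times [2]. The stationary distribution can be learned without mixing [13], but it does not determine the rates. Closest in spirit is the work of Chen, Anshu and Nguyen [6], who recover a local quantum Hamiltonian from copies of its Gibbs state. This also amounts to taking a matrix logarithm, although from a different kind of data, and their near-optimal bounds require a lattice geometry.

Our objective is to show that, under detailed balance, a long sampling interval and a large state space can be handled together. We assume stationary data, rate constants bounded above and below, and a rank condition on a family of observables. There are three results, which to our knowledge are new.

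- The generator, as seen by observables that change at bounded rate, depends stably on the transition matrix. This holds among comparable reversible generators with a common stationary distribution, uniformly over all finite state spaces (Theorem 1).
- A sequence of linear programs attains the error $\sqrt{(\log 2L)/N}$ from $N$ observations and $L$ pairs of observables (Theorem 2). No mixing or irreducibility is assumed. The jumps must be local, or else the equilibrium ratios must be known and a few independent trajectories available. Otherwise the error bound is multiplied by the number of rate constants.
- For local jumps, the cost of the sampling interval lies between $e^{\Delta}$ and $(2\Delta)^{C\Delta}$, up to constant factors (Theorems 3 and 4).

In section 2 we describe the model, the stability estimate and the inference procedure, and give examples. Section 3 treats the dependence on $\Delta$, and section 4 contains concluding remarks. The proofs are in the appendices.

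## 2. Generator inference using observables.

### 2.1. Generators with a channel structure.

Let $S$ be a finite state space. There are $p$ known types of jump, called channels. Channel $k$ has weights $a_k(x,y)\ge0$, $x\ne y$, with $a_k(x):=\sum_y a_k(x,y)\le1$. The generator is

$$Q_\theta=\sum_{k=1}^p\theta_kQ_k,\qquad Q_kf(x)=\sum_ya_k(x,y)\big(f(y)-f(x)\big),\qquad\theta\in[\kappa,1]^p,\tag{2.1}$$

where $\kappa\in(0,1)$ is known and $\theta$ is not. We write $P^\theta_t=\exp(tQ_\theta)$.

Each channel $k$ has a reverse channel $\bar k$, whose reverse is again $k$. We assume detailed balance with respect to some probability distribution $\mu$:

$$\theta_k\,\mu(x)\,a_k(x,y)=\theta_{\bar k}\,\mu(y)\,a_{\bar k}(y,x).\tag{2.2}$$

The support of $\mu$ is then closed under all jumps. The procedure below never evaluates $\mu$ or samples from it. We write $\mu[h]=\sum_x\mu(x)h(x)$.

The process is examined through $L$ pairs of observables $g_l,f_l:S\to[-1,1]$. Each of these functions $\varphi$ must change at a bounded rate:

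$$\sum_k\sum_ya_k(x,y)\,|\varphi(y)-\varphi(x)|\le b\qquad\text{for all }x\in S.\tag{2.3}$$

The total jump rate may be much larger than $b$. We assume $\Delta\ge1$, which can always be arranged by thinning the data.

The model is called *local* if $S$ is a product of finite sets indexed by sites, and the following hold.

- Channel $k$ changes only the sites in a set $V_k$, and its weights depend only on those sites.
- Each $V_k$ has at most $b$ sites, and each site lies in $V_k$ for at most $b$ values of $k$.
- Each observable depends on at most $b$ sites.

No lattice geometry is required.

### 2.2. Inference in large state spaces and its difficulties.

Consider $p$ independent two-state units that flip at rate one. The smallest eigenvalue of the transition matrix is $e^{-2p\Delta}$, so the derivative of the matrix logarithm has norm $e^{2p\Delta}$. Standard perturbation bounds thus deteriorate exponentially in $p$, even without interaction.

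One could instead extrapolate a correlation function from the times $\Delta,2\Delta,\dots,K\Delta$ to its slope at time zero, as in [19]. But the bias of such formulas decreases slowly with $K$, while their weights grow exponentially.

We shall apply extrapolation only to the *difference* between the data and a candidate model. Its bias is then a small multiple of the error of the candidate. Hence $K$ can stay fixed, and the bias can be removed by iteration.

### 2.3. A stability estimate.

The mechanism is expressed by the following result, in which no channel structure is needed.

**Theorem 1.** *Let $Q$ and $Q'$ be generators on a finite set, both reversible with respect to $\mu$, whose rates satisfy*

$$|q(x,y)-q'(x,y)|\le\rho\,\min\{q(x,y),q'(x,y)\},\qquad x\ne y.\tag{2.4}$$

*Let $f,g$ take values in $[-1,1]$. Assume that $\sum_yq(x,y)|\varphi(y)-\varphi(x)|\le b$ for $\varphi=f,g$ and all $x$, and likewise for $q'$. For every $\eta\in(0,1)$ there is a constant $C$, depending only on $b$ and $\eta$, such that for all $\Delta\ge1$*

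$$\big|\mu[g\,(Q-Q')f]\big|\le\eta\rho+(2\Delta)^{C\Delta}\sum_{x,y}\mu(x)\big|e^{\Delta Q}(x,y)-e^{\Delta Q'}(x,y)\big|.\tag{2.5}$$

The proof is given in Appendix B. To see the role of the term $\eta\rho$, suppose that $\bar k=k$ for all $k$, so that every $Q_\theta$ is reversible with respect to the same $\mu$. Suppose also that the matrix $D_{lk}=\mu[g_lQ_kf_l]$ satisfies $\|D\xi\|_\infty\ge\alpha\|\xi\|_\infty$ for all $\xi$. We may take $\rho=\|\theta-\theta'\|_\infty/\kappa$. With $\eta=\alpha\kappa/2$, the term $\eta\rho$ is absorbed by the left-hand side, and

$$\|\theta-\theta'\|_\infty\le\frac2\alpha(2\Delta)^{C\Delta}\sum_{x,y}\mu(x)\big|P^\theta_\Delta(x,y)-P^{\theta'}_\Delta(x,y)\big|.\tag{2.6}$$

The inverse map is therefore globally Lipschitz, with a constant determined by $\kappa,\alpha,b,\Delta$ alone.

### 2.4. Inference as a sequence of linear programs.

Given a target accuracy $\varepsilon\in(0,1)$, put $m=\lceil\log_2(1/\varepsilon)\rceil$. The data are divided into $m$ blocks. Block $n$ consists of $N_n+K$ consecutive observations $X_1,X_2,\dots$ of the stationary process with marginal $\mu$. For each block, with $N=N_n$, define

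$$\hat\mu[h]=\frac1N\sum_{j=1}^Nh(X_j),\qquad\hat D_{lk}=\hat\mu[g_l\,Q_kf_l].$$

We call the data *informative* at level $\alpha$ if, in every block,

$$\min_k\hat\mu[a_k]\ge\alpha\qquad\text{and}\qquad\|\hat D\xi\|_\infty\ge\alpha\|\xi\|_\infty\quad\text{for all }\xi\in\mathbb R^p.\tag{2.7}$$

This is an a posteriori criterion, which can be checked by solving $p$ linear programs per block. It involves only which states were visited, not their order. In Example 1 it says that certain local patterns occur with frequency at least $\alpha$.

The procedure uses weights $w_1,\dots,w_K$, given explicitly in Appendix A, and a tolerance $\gamma$. Stage $n$ takes the current estimate $\theta'=\theta^{(n-1)}$ and block $n$, and has two steps.

1. From each $X_j$, $j\le N$, simulate an independent path $Y^j$ with generator $Q_{\theta'}$ up to time $K\Delta$. Compute the residuals
$$e_l=\frac1N\sum_{j=1}^Ng_l(X_j)\sum_{i=1}^Kw_i\big(f_l(X_{j+i})-f_l(Y^j_{i\Delta})\big).\tag{2.8}$$

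2. With $\beta=2^{1-n}$, let $\theta^{(n)}$ minimize $\|\hat D(\vartheta-\theta')-e\|_\infty$ subject to
$$\vartheta\in[\kappa,1]^p,\qquad\big|\vartheta_k\hat\mu[a_k]-\vartheta_{\bar k}\hat\mu[a_{\bar k}]\big|\le\gamma\beta\quad\text{for all }k.\tag{2.9}$$

The starting point $\theta^{(0)}$ is any point that satisfies (2.9) for $n=1$. If $\bar k=k$ for all $k$, we take $\theta^{(0)}=(1,\dots,1)$. The output is $\hat\theta=\theta^{(m)}$, or an arbitrary point if some program is infeasible.

**Theorem 2.** *There are $K$, $w_1,\dots,w_K$, $\gamma$ and $C_*$, depending only on $\kappa,\alpha,b,\Delta$, with the following property. Assume (2.1)–(2.3), let $\varepsilon,\delta\in(0,1)$, and take*

$$N_n=\big\lceil C_*\,4^n\big(\log(2L/\delta)+m-n\big)\big\rceil.\tag{2.10}$$

*Suppose that one of the following holds.*

*(A) Every channel is its own reverse, and the blocks are independent.*

*(B) The model is local. The blocks may be dependent, for instance pieces of one trajectory.*

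*Then*

$$\mathbb P\big(\text{the data are informative and }\|\hat\theta-\theta\|_\infty>\varepsilon\big)\le\delta.\tag{2.11}$$

*The total number of observations is $O(\varepsilon^{-2}\log(2L/\delta))$, with a constant depending only on $\kappa,\alpha,b,\Delta$. If neither (A) nor (B) holds, (2.11) remains true when $\gamma$ is replaced by $\gamma/p$ and $N_n$ by $p^2N_n$.*

The theorem is proven in Appendix C. In case (A) the ratios $\mu(y)/\mu(x)$ along jumps are known, and only the kinetics is estimated. In case (B) both are unknown.

The empirical distribution $\hat\mu$ need not be close to $\mu$: the trajectory may stay in one metastable set throughout. Stationarity can be relaxed at a price. If a single trajectory starts from a law bounded by $A\mu$, probabilities grow by at most a factor $A$, so it suffices to replace $\delta$ by $\delta/A$.

Each simulated path needs on average at most $pK\Delta$ jump attempts, and each linear program has $p+1$ variables. The expected cost is therefore polynomial in $p$, $L$ and the sample size, counting each evaluation of an observable, of $a_k$ or of $Q_kf_l$, and each simulated jump, as one operation.

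Correcting a biased statistic by simulation is the idea of indirect inference and iterated bias correction [11, 14]. The new point is that the iteration contracts from any feasible starting point, at a rate that does not depend on the state space.

### 2.5. Examples.

**Example 1.** Consider a local model in which channel $k$ replaces one given pattern on $V_k$ by another, with weight one, and no two channels perform the same transition. This covers spin flips, particle hops, reactions between neighbors and kinetically constrained moves.

Let $U_k$ be the union of all supports that meet $V_k$. Let $g_k$ be the indicator of some pattern on $U_k$ that enables channel $k$, and let $f_k$ be the indicator of the pattern that results. A channel that turns the first pattern into the second has its support inside $U_k$, so it performs the same transition as $k$. Hence $g_kQ_\theta f_k=\theta_kg_k$. Since $a_k\ge g_k$, condition (2.7) reduces to $\hat\mu[g_k]\ge\alpha$ for all $k$. After enlarging $b$, case (B) applies with $L=p$.

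Suppose that every single-site change can be made in every state, as with adsorption and desorption. Then each pattern $g_k$ is produced within unit time, from any state, with probability at least some $2\alpha>0$ depending only on $\kappa$ and $b$. Indeed, it suffices that a bounded number of prescribed channels fire and no other channel nearby does. By Azuma's inequality the data are informative with probability at least $1-\delta$, if $C_*$ is large enough. For such reversible models, one stationary trajectory of $O(\varepsilon^{-2}\log(2p/\delta))$ snapshots therefore determines all rate constants with probability at least $1-2\delta$, even below a phase transition.

**Example 2.** Let particles occupy the vertices of a graph of bounded degree, at most one per vertex, with an arbitrary known energy $U(x)$. Long-range interactions are allowed. Channel $k=\{i,j\}$ exchanges $x_i$ and $x_j$ with weight $\min(1,e^{U(x)-U(y)})$, and $\theta_k$ is the unknown mobility of that edge. With $g_k=x_i(1-x_j)$ and $f_k=x_j(1-x_i)$, the matrix $\hat D$ is diagonal with entries $\hat\mu[g_ka_k]$. Case (A) applies to independent blocks, although the process is in general neither local nor irreducible.

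**Example 3.** Detailed balance cannot be omitted; this observation goes back to [18]. On a ring of three states with clockwise rate $u$ and counterclockwise rate $v$, the nonzero eigenvalues are $-\frac32(u+v)\pm i\frac{\sqrt3}2(u-v)$. If $(u-v)\Delta=4\pi/\sqrt3$, the transition matrix equals that of the reversible process with both rates $(u+v)/2$.

## 3. Dependence on the sampling interval.

The eigenvalue analysis in [7, Appendix B] shows that, for a fixed small system, the sample size must grow exponentially in $\Delta$. Our bound for $C_*$ in Theorem 2 is doubly exponential. For local models, almost all of this excess can be removed by adapting the observables to the candidate parameters.

**Theorem 3.** *Assume (2.1)–(2.3) and that the model is local. There is an estimator that satisfies (2.11) and uses one stationary trajectory of at most*

$$(2\Delta)^{C\Delta}\,\varepsilon^{-2}\log(2L/\delta)$$

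*observations, where $C$ depends only on $\kappa,\alpha,b$.*

The estimator is defined in Appendix D. It is not a convex program, and we make no claim about its computational cost. Its statistical cost is nearly the best possible.

**Theorem 4.** *Consider $p\ge4$ independent two-state units with flip rates $\theta\in[\kappa,1]^p$, and let $\varepsilon\le\min\{1/6,(1-\kappa)/3\}$. Suppose that an estimator uses $N$ transitions from one or several independent stationary trajectories, and has error at most $\varepsilon$ with probability at least $2/3$ for every $\theta$. Then*

$$N\ge\frac{e^{\Delta}\log p}{126\,\varepsilon^2}.$$

This model is local, its channels are their own reverses, and its data are informative with high probability, as in Example 1. So the dependence on $\varepsilon$ and $L=p$ in cases (A) and (B) of Theorem 2, and in Theorem 3, cannot be improved. The dependence on $\Delta$ in Theorem 3 is optimal up to a factor of order $\log 2\Delta$ in the exponent.

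## 4. Conclusion.

For reversible jump processes, the rate constants can be inferred at a long sampling interval without estimating the transition matrix or any of its eigenvalues. Under the assumptions of Theorem 2, a fixed extrapolation formula halves the error of a candidate generator, whatever the number of states and the mixing time.

The constants in our proofs are very large, and we have not tested the procedure numerically. The channels must be known, and their rate constants bounded away from zero. Two questions remain open here: whether the logarithm in the exponent of Theorem 3 is needed, and whether linear programs can attain that bound.

## Appendix A. Extrapolation to time zero.

Let $\mathcal G$ be the set of finite sums $G(z,z')=\sum c\,e^{-\lambda z-\lambda'z'}$, with real $c$ and $\lambda,\lambda'\ge0$, such that

$$|G(z,z')|\le1\quad(\operatorname{Re}z,\operatorname{Re}z'\ge0),\qquad|G(s,s')-G(0,0)|\le\sqrt s+\sqrt{s'}\quad(s,s'\ge0).$$

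Put

$$\bar G(s,t,s')=\int_0^tG(s+r,\,s'+t-r)\,dr.$$

A *rule of accuracy $\eta$* is a finite list of real weights $w_i$ and times $s_i,t_i,s_i'\ge0$ such that

$$\Big|\sum_iw_i\bar G(s_i,t_i,s_i')-G(0,0)\Big|\le\eta\qquad\text{for all }G\in\mathcal G.\tag{A.1}$$

Its *size* is $W=1+\sum|w_i|$ and its *horizon* is $T=\max_i(s_i+t_i+s_i')$.

**Lemma 1.** *Let $\eta\in(0,1)$ and $\Delta\ge1$. There are rules of accuracy $\eta$ of each of the following types, with $C$ depending only on $\eta$.*

*(a) $s_i=s_i'=0$ and $t_i=i\Delta$ for $i=1,\dots,K$, with $K\le e^{C\Delta}$ and $W\le C^K$.*

*(b) $t_i=\Delta$ for all $i$, with $T\le C\Delta\log2\Delta$ and $W\le(2\Delta)^{C\Delta}$.*

*Proof.* We start from classical interpolation by Blaschke products. Take distinct nodes $x_1,\dots,x_K>0$ and a point $z$ with $\operatorname{Re}z>0$ that is not a node. Define

$$B(z)=\prod_i\frac{x_i-z}{x_i+z},\qquad\omega_i(z)=-\frac{2\operatorname{Re}z\;B(z)}{B'(x_i)(x_i-z)(x_i+\bar z)}.$$

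If $\phi$ is analytic and bounded on the closed right half-plane, then

$$\Big|\phi(z)-\sum_i\omega_i(z)\phi(x_i)\Big|\le|B(z)|\sup|\phi|.\tag{A.2}$$

To see this, sum the residues in that half-plane of

$$\frac{\phi(\zeta)}{B(\zeta)}\,\frac{2\operatorname{Re}z}{(\zeta-z)(\zeta+\bar z)}.$$

The sum equals the Poisson integral of $\phi/B$ over the imaginary axis, where $|B|=1$. Multiplying by $B(z)$ gives (A.2).

We will use the elementary bound $(i-1)!\,(K-i)!\ge K^{K-1}(2e)^{-K}$.

*Part (a).* Let $\phi(z)=\int_0^1G(rz,(1-r)z)\,dr$, so that $|\phi|\le1$ and $\bar G(0,t,0)=t\phi(t)$. For $\tau=\eta^2/16$ we have $|\phi(\tau)-G(0,0)|\le\eta/2$. With nodes $x_i=i\Delta$,

$$B(\tau)\le\exp\Big(-2\tau\sum_i1/x_i\Big)\le K^{-2\tau/\Delta}.$$

Thus (A.1) holds with

$$K=\big\lceil(2/\eta)^{\Delta/(2\tau)}\big\rceil,\qquad w_i=\omega_i(\tau)/(i\Delta).\tag{A.3}$$

The bound on $W$ follows from $2x_i|B'(x_i)|\ge(i-1)!\,(K-i)!/(2K)^{K-1}$. These are the weights used in (2.8).

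*Part (b).* We use nodes $x_i=Y(2+i/K)$ and points with $|z|\le Y$. Then

$$\frac{|x_i-z|^2}{|x_i+z|^2}\le1-\frac{\operatorname{Re}z}{2Y},\qquad|B'(x_i)|\ge\frac{(i-1)!\,(K-i)!}{6Y(6K)^{K-1}}.$$

Consequently, with an absolute constant $C_0$,

$$|B(z)|\le e^{-K\operatorname{Re}z/(4Y)},\qquad\sum_i|\omega_i(z)|\le C_0^K.\tag{A.4}$$

*Step 1: a measure that annihilates exponentials.* Let $J\ge1$ be an integer, to be fixed in Step 2. Define $Y_0$ by $e^{2\pi Y_0/\Delta}=Z:=8J^2/\eta$. Consider real functions of the form

$$\psi(y)=\psi_+(e^{2\pi y/\Delta})+\psi_-(e^{-2\pi y/\Delta}),$$

where $\psi_\pm$ are polynomials of degree at most $J$ that vanish at zero. Let $A$ be the larger of the suprema of $|\psi_\pm|$ on $[0,Z]$, and let $\|\psi\|$ be the supremum of $|\psi|$ on $[-Y_0,Y_0]$.

Markov's inequality for polynomials [4] gives $|\psi_\pm'|\le2J^2A/Z$ on $[0,Z]$. Hence $|\psi_\pm|\le\eta A/4$ on $[0,1]$, and so $|\psi_\pm|\le\|\psi\|+\eta A/4$ on $[1,Z]$. It follows that $A\le2\|\psi\|$ and $|\psi(0)|\le\eta\|\psi\|$.

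By the Hahn–Banach theorem, evaluation at zero is represented on these functions by a signed measure $\nu_0$ on $[-Y_0,Y_0]$ of total variation at most $\eta$. The measure $\nu=\delta_0-\nu_0$ then satisfies

$$\int e^{2\pi jy/\Delta}\,\nu(dy)=0\qquad\text{for integers }0<|j|\le J.\tag{A.5}$$

*Step 2: reduction to times of order $\Delta$.* Put $F(z)=\int G(z+iy,z-iy)\,\nu(dy)$. On the right half-plane, $|F|\le2$ and $|F(z)-G(z,z)|\le\eta$. So $|F(\eta^2)-G(0,0)|\le3\eta$.

Apply (A.2) and (A.4) to $F$ at $z=\eta^2$, with $Y=\Delta$ and $\lceil4\Delta\eta^{-2}\log(1/\eta)\rceil$ nodes. This expresses $G(0,0)$, with error at most $5\eta$, as a linear combination of values $F(\sigma)$ with $2\Delta<\sigma\le3\Delta$. The coefficients do not depend on $J$, and their absolute sum is at most $W_1=e^{C\Delta}$.

Now fix $J=\lceil\log(W_1/\eta)\rceil$. Then $J=O(\Delta)$ and $Y_0=O(\Delta\log2\Delta)$. It remains to approximate each $F(\sigma)$ to within $2e^{-J}$.

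*Step 3: inversion of the time integral.* The function $\chi(y)=\frac{\pi}{2\Delta^2}\operatorname{sech}^2(\pi y/\Delta)$ has Fourier transform $\xi/(2\sinh(\Delta\xi/2))$. Write $z_y=\sigma-\Delta/2+iy$. For a single exponential $G=e^{-\lambda z-\lambda'z'}$, with $\xi=\lambda'-\lambda$,

$$\bar G(z_y,\Delta,\bar z_y)=e^{-(\lambda+\lambda')\sigma}\,e^{i\xi y}\,\frac{2\sinh(\Delta\xi/2)}{\xi}.$$

By linearity, for all $G\in\mathcal G$,

$$F(\sigma)=\int_{\mathbb R}(\chi*\nu)(y)\,\bar G(z_y,\Delta,\bar z_y)\,dy.\tag{A.6}$$

For $y\neq0$ we have $\chi(y)=2\pi\Delta^{-2}\sum_{j\ge1}(-1)^{j-1}je^{-2\pi j|y|/\Delta}$. When $|y|\ge Y_0+\Delta$, the first $J$ terms do not contribute to $\chi*\nu$, by (A.5). Since $|\bar G|\le\Delta$, this range contributes at most $4\sum_{j>J}e^{-2\pi j}\le e^{-J}$ to (A.6).

*Step 4: return to real times.* In the remaining range, $\operatorname{Re}z_y\ge\Delta$ and $|z_y|\le Y:=Y_0+4\Delta$. Apply (A.2) to $\bar G(\cdot,\Delta,\cdot)$ in each variable in turn, with $K_2=\lceil4Y(J+2)/\Delta\rceil=O(Y)$ nodes. After the first application, the interpolant is bounded by $2\Delta$ as a function of the second variable. The total error is therefore at most $3\Delta e^{-J-2}$. Since $\|\chi*\nu\|_1\le2/\Delta$, this changes (A.6) by at most $e^{-J}$.

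Integrating the coefficients over $y$ and taking real parts gives a rule of accuracy $7\eta$. Its horizon is at most $6Y+\Delta$ and its size is at most $1+2W_1C_0^{2K_2}$. Replacing $\eta$ by $\eta/7$ completes the proof. □

## Appendix B. Proof of Theorem 1.

We prove a stronger statement, which will also replace a mixing assumption in Appendix C. Restrict to the support of $\mu$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Put $H=-Q$, $P_t=e^{tQ}$, and

$$\mathcal E(u)=\langle u,Hu\rangle=\tfrac12\sum_{x,y}\mu(x)q(x,y)\big(u(y)-u(x)\big)^2,\qquad I(u)=\langle u,(1-P_\Delta)u\rangle.$$

Primes refer to $Q'$. Given either rule of Lemma 1, define the function

$$h=\sum_iw_i\,(P_{s_i}g)\cdot\big((P_{t_i}-P'_{t_i})P'_{s_i'}f\big)-g\cdot(Q-Q')f.\tag{B.1}$$

**Lemma 2.** *Under the assumptions of Theorem 1, every real $u$ with $\|u\|=1$ satisfies*

$$|\langle u,hu\rangle|\le(1+b)^2\eta\rho+CW\sqrt{T\,I(u)},\tag{B.2}$$

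*where $C$ depends only on $b$ and on an upper bound for $\rho$.*

*Proof. Step 1: spectral truncation.* Let $v=\mathbf 1_{[0,1]}(H)u$ and $v'=\mathbf 1_{[0,1]}(H')v$. The norms of $v$, $v'$, $Hv$ and $H'v'$ are at most one. Since $1-e^{-\Delta\lambda}\ge\frac12\min(\lambda,1)$,

$$\|u-v\|^2+\mathcal E(v)\le2I(u).\tag{B.3}$$

Also $\|v-v'\|^2+\mathcal E'(v')\le\mathcal E'(v)$. By (2.4), the forms $\mathcal E$ and $\mathcal E'$ agree up to a factor $1+\rho$. Thus $\|u-v'\|^2$ and both energies of both $v$ and $v'$ are at most $CI(u)$. As $\|h\|_\infty\le2W+2b$, it suffices to bound $\langle v,hv'\rangle$.

*Step 2: three estimates.* For $\varphi=f$ or $g$ and any function $v$,

$$Q(v\varphi)(x)-\varphi(x)Qv(x)=\sum_yq(x,y)\big(\varphi(y)-\varphi(x)\big)v(y).$$

The kernel $q(x,y)|\varphi(y)-\varphi(x)|$ is symmetric with respect to $\mu$ and has row sums at most $b$. Its operator norm is thus at most $b$, and

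$$\|H(v\varphi)\|\le\|Hv\|+b\|v\|.\tag{B.4}$$

Next, for any $|\varphi|\le1$, the function $P_t(v\varphi)-vP_t\varphi$ equals $\mathbb E_x[(v(X_t)-v(x))\varphi(X_t)]$. By Jensen's inequality,

$$\|P_t(v\varphi)-vP_t\varphi\|^2\le2\langle v,(1-P_t)v\rangle\le2t\,\mathcal E(v).\tag{B.5}$$

Both estimates also hold for $Q'$. Finally, for the functions $v,v'$ of Step 1,

$$Q(v'f)(x)-v'(x)Qf(x)=f(x)Qv'(x)+\sum_yq(x,y)\big(v'(y)-v'(x)\big)\big(f(y)-f(x)\big).$$

The last sum has norm at most $(4b\,\mathcal E(v'))^{1/2}$. Moreover $|\langle vgf,Qv'\rangle|^2\le\mathcal E(vgf)\,\mathcal E(v')$, and $\mathcal E(vgf)\le1+2b$ by (B.4). Therefore

$$\big|\langle vg,\,Q(v'f)-v'Qf\rangle\big|\le C\sqrt{I(u)}.\tag{B.6}$$

The same holds for $Q'$, because the two forms are comparable.

*Step 3: application of the rule.* Extend the inner product bilinearly to complex functions, and set

$$G(z,z')=\big\langle e^{zQ}(vg),\,(Q-Q')\,e^{z'Q'}(v'f)\big\rangle.$$

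Duhamel's formula gives

$$\bar G(s,t,s')=\big\langle P_s(vg),\,(P_t-P_t')P'_{s'}(v'f)\big\rangle.$$

Use (B.5) to move $v$ and $v'$ through the semigroups in (B.1), and (B.6) for the last term. This gives

$$\Big|\langle v,hv'\rangle-\sum_iw_i\bar G(s_i,t_i,s_i')+G(0,0)\Big|\le CW\sqrt{T\,I(u)}.$$

It remains to show that $G\in(1+b)^2\rho\,\mathcal G$. By reversibility, $G$ is a sum of exponentials of the required form. By (2.4) and the Cauchy–Schwarz inequality,

$$|\langle\phi,(Q-Q')\psi\rangle|\le\rho\,\|H^{1/2}\phi\|\,\|H'^{1/2}\psi\|.$$

By (B.4), $\|H(vg)\|\le1+b$. The spectral theorem and $1-e^{-s\lambda}\le\sqrt{s\lambda}$ then give, for $\operatorname{Re}z\ge0$ and $s\ge0$,

$$\|H^{1/2}e^{zQ}(vg)\|\le1+b,\qquad\|H^{1/2}(1-e^{sQ})(vg)\|\le(1+b)\sqrt s.$$

The same bounds hold for $H'$ and $v'f$. This proves the claim, and (A.1) yields (B.2). □

For Theorem 1, use rule (b) with accuracy $\eta/(1+b)^2$ and take $u=1$, so that $I(u)=0$. Then $|\mu[h]|\le\eta\rho$. Since $|P_sg|\le1$ and $|P'_{s'}f|\le1$, each term $\langle P_sg,(P_\Delta-P'_\Delta)P'_{s'}f\rangle$ is bounded in absolute value by the double sum in (2.5). □

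## Appendix C. Proof of Theorem 2.

The first lemma is a variant of the spectral method for Markov chain concentration (cf. [15]). It uses no spectral gap.

**Lemma 3.** *Let $X_1,\dots,X_N$ be stationary observations at interval $\Delta$ of a reversible process. Suppose that $|\langle u,hu\rangle|\le a+M\sqrt{I(u)}$ for all real unit vectors $u$. Then, for $t>0$,*

$$\mathbb P\big(|\hat\mu[h]|>a+t\big)\le2e^{-Nt^2/M^2}.$$

*Proof.* The operator $P=P_\Delta$ is positive definite. For $\lambda>0$,

$$\mathbb E\,e^{\lambda N\hat\mu[h]}=\big\langle1,(P^{1/2}e^{\lambda h}P^{1/2})^N1\big\rangle.$$

The operator in parentheses has the same norm as $e^{\lambda h/2}Pe^{\lambda h/2}$. By Jensen's inequality, this norm satisfies

$$\sup_{\|u\|=1}\frac{\langle u,Pu\rangle}{\langle u,e^{-\lambda h}u\rangle}\le\sup_{\|u\|=1}e^{-I(u)+\lambda\langle u,hu\rangle}\le e^{\lambda a+\lambda^2M^2/4}.$$

Apply Chernoff's bound with $\lambda=2t/M^2$, and repeat for $-h$. □

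The second lemma rests on the usual graphical construction of particle systems [16]. Its use with a radius independent of the target accuracy parallels the iterative scheme of [6].

**Lemma 4.** *Let the model be local and let $\varphi$ be one of the observables. For $\vartheta,\vartheta'\in[0,1]^p$,*

$$\|(P^\vartheta_t-P^{\vartheta'}_t)\varphi\|_\infty\le2e^{b^2t}\|\vartheta-\vartheta'\|_\infty.$$

*For each integer $R\ge1$ and each $\beta>0$, the set $\{\vartheta\in[0,1]^p:\|\vartheta-\theta\|_\infty\le2\beta/\kappa\}$ can be divided into at most $\exp(C^R)$ cells such that, within a cell,*

$$\|(P^\vartheta_t-P^{\vartheta'}_t)\varphi\|_\infty+\|(Q_\vartheta-Q_{\vartheta'})\varphi\|_\infty\le C\,2^{-R}e^{2b^2t}\beta.$$

*Here $C$ depends only on $\kappa$ and $b$.*

*Proof.* Give each channel a Poisson clock of rate one, with two independent uniform marks at each ring. If the first mark is at most $\vartheta_k$, update the sites in $V_k$ according to $a_k$ using the second mark, staying put with probability $1-a_k(x)$. Run the processes for $\vartheta$ and $\vartheta'$ from the same state with the same clocks and marks.

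Suppose that they give different values of $\varphi$ at time $t$. Tracing the disagreement backwards produces rings of channels $k_1,\dots,k_r$ at decreasing times. The set $V_{k_1}$ contains a site on which $\varphi$ depends, consecutive supports intersect, and the earliest ring has its first mark between $\vartheta_{k_r}$ and $\vartheta'_{k_r}$.

There are at most $b^{2r}$ sequences of channels with these support properties. Let $\mathcal I_r$ be the set of channels occurring in such sequences of length at most $r$, so that $|\mathcal I_r|\le(2b^2)^r$. Taking the expected number of sequences of rings gives

$$\|(P^\vartheta_t-P^{\vartheta'}_t)\varphi\|_\infty\le2\sum_{r\ge1}\frac{(b^2t)^r}{r!}\max_{k\in\mathcal I_r}|\vartheta_k-\vartheta'_k|.$$

This proves the first claim. For the second, divide the range of each coordinate in $\mathcal I_R$ into intervals of length $2^{-R}\beta$. Bound the terms with $r>R$ using $1\le2^{r-R}$, and note that $Q_\vartheta\varphi$ involves only channels in $\mathcal I_1$. □

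We turn to the theorem. We may assume $p\le L$, since otherwise (2.7) fails. Put

$$c_1=2(1+b)^2\kappa^{-2}+3,\qquad\eta=\frac{\alpha}{4(c_1+4)},$$

and fix rule (a) with this accuracy. Steps 1 and 2 below are equally valid for rule (b).

We write $\Gamma$ for quantities of the form $(We^T)^C$, with $C$ depending only on $\kappa,\alpha,b$. The tolerance $\gamma$, fixed in Step 2, has the form $1/\Gamma$. Consider stage $n$, with $N=N_n$ and $\beta=2^{1-n}$. Call an event *rare* if its probability is at most $L\exp(\Gamma-N\beta^2/\Gamma)$. If $C_*$ in (2.10) is a sufficiently high power of $We^T$, then a bounded number of rare events per stage have total probability at most $\delta$.

*Step 1: the constraints.* Let $h=\theta_ka_k-\theta_{\bar k}a_{\bar k}$. By (2.2) and the Cauchy–Schwarz inequality, for $\|v\|\le1$,

$$|\langle v,hv\rangle|=\Big|\sum_{x,y}\theta_k\mu(x)a_k(x,y)\big(v(x)^2-v(y)^2\big)\Big|\le2\sqrt{2\mathcal E(v)}.$$

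Together with (B.3) and $|h|\le1$, this gives $|\langle u,hu\rangle|\le7\sqrt{I(u)}$ for unit $u$. By Lemma 3, the true parameter $\theta$ satisfies (2.9) outside a rare event.

Call $\vartheta\in[\kappa,1]^p$ *admissible* at stage $n$ if, with $\zeta_k=\vartheta_k/\theta_k$,

$$\|\vartheta-\theta\|_\infty\le2\beta,\qquad|\zeta_k-\zeta_{\bar k}|\le\frac{4\gamma\beta}{\kappa^2\alpha}\quad\text{for all }k.\tag{C.1}$$

If both $\theta$ and $\vartheta$ satisfy (2.9), then $|\zeta_k-\zeta_{\bar k}|\,\theta_k\hat\mu[a_k]\le2\gamma\beta/\kappa$. For informative data, $\vartheta$ therefore satisfies the second inequality in (C.1) both at this stage and at the next.

*Step 2: the bias.* Let $h_l^\vartheta$ be the function (B.1) for $Q=Q_\theta$, $Q'=Q_\vartheta$ and the pair $g_l,f_l$. We show that, outside a rare event,

$$\max_l|\hat\mu[h_l^\vartheta]|\le c_1\eta\beta.\tag{C.2}$$

In case (A) we prove this for $\vartheta=\theta^{(n-1)}$, provided it is admissible. In case (B) we prove it for all admissible $\vartheta$ simultaneously.

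In case (A), $Q_\vartheta$ is reversible with respect to $\mu$, and (2.4) holds with $\rho=2\beta/\kappa^2$. The parameter $\vartheta$ is independent of the current block. Conditionally on $\vartheta$, Lemmas 2 and 3 with $t=\eta\beta$ give (C.2).

In case (B), associate with each admissible $\vartheta$ the parameter

$$\vartheta^*_k=\theta_k\min(\zeta_k,\zeta_{\bar k}).$$

It lies in $[0,1]^p$ and satisfies (2.2) with the same $\mu$. Since $\zeta_k\ge\kappa$ and $|\zeta_k-1|\le2\beta/\kappa$, it is within $2\beta/\kappa$ of $\theta$, and (2.4) holds with $\rho=2\beta/\kappa^2$.

By (C.1), $\|\vartheta-\vartheta^*\|_\infty\le4\gamma\beta/(\kappa^2\alpha)$. By (2.3) and the first part of Lemma 4, we can thus fix $\gamma=1/\Gamma$ so that $\|h_l^\vartheta-h_l^{\vartheta^*}\|_\infty\le\eta\beta$.

Next choose $R=O(T+\log W)$ so that $h_l^\vartheta$ varies by at most $\eta\beta$ within each cell of Lemma 4. For each $l$ there are at most $e^\Gamma$ cells. In every cell that contains a parameter of the form $\vartheta^*$, pick one. This choice does not depend on the data. Lemmas 2 and 3 with $t=\eta\beta$, and a union bound over cells and over $l$, give (C.2).

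*Step 3: the noise.* Write $\theta'=\theta^{(n-1)}$. From (2.8),

$$\begin{aligned}e_l-\big(\hat D(\theta-\theta')\big)_l=\hat\mu[h_l^{\theta'}]&+\frac1N\sum_jg_l(X_j)\sum_iw_i\big(f_l(X_{j+i})-P^\theta_{i\Delta}f_l(X_j)\big)\\&-\frac1N\sum_jg_l(X_j)\sum_iw_i\big(f_l(Y^j_{i\Delta})-P^{\theta'}_{i\Delta}f_l(X_j)\big).\end{aligned}$$

In the first sum, the terms with $j$ in a fixed residue class modulo $K$ are martingale differences bounded by $2W$. In the second, the terms are independent, centered and bounded by $2W$, given the data and $\theta'$. Since $K\le T$, the Azuma–Hoeffding inequality shows that both averages are at most $\eta\beta$ in absolute value, for all $l$, outside a rare event.

*Step 4: induction.* Suppose that the data are informative and that none of the rare events occurs. Assume $\|\theta'-\theta\|_\infty\le\beta$, which is true for $n=1$. By Step 1, $\theta'$ is admissible. By Steps 2 and 3, the objective of the linear program is at most $(c_1+2)\eta\beta$ at the feasible point $\theta$. It is no larger at the minimizer, so

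$$\alpha\|\theta^{(n)}-\theta\|_\infty\le\|\hat D(\theta^{(n)}-\theta)\|_\infty\le2(c_1+2)\eta\beta\le\alpha\beta/2.$$

After $m$ stages the error is at most $2^{-m}\le\varepsilon$. Summing (2.10) gives the stated number of observations.

Finally, suppose that neither (A) nor (B) holds. Since $a_k(x)\le1$, Duhamel's formula gives

$$\|(P_t^\vartheta-P_t^{\vartheta'})\varphi\|_\infty\le2pt\,\|\vartheta-\vartheta'\|_\infty.$$

Use this in place of Lemma 4. The argument for case (B) then applies with tolerance $\gamma/p$ and at most $(\Gamma p)^p$ cells. Multiplying $N_n$ by $p^2$ compensates for both changes. □

## Appendix D. Proofs of Theorems 3 and 4.

*Proof of Theorem 3.* We keep the notation and block sizes of Appendix C, now with rule (b) and $K=1$. All quantities $\Gamma$, and hence $C_*$, are at most $(2\Delta)^{C\Delta}$.

Rule (b) involves the unknown functions $P^\theta_sg_l$. We deal with this by testing against an auxiliary parameter, a device also used in [6]. Define

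$$E_l(\vartheta^\circ,\vartheta)=\frac1N\sum_{j=1}^N\sum_iw_i\,P^{\vartheta^\circ}_{s_i}g_l(X_j)\,\Big(P^\vartheta_{s_i'}f_l(X_{j+1})-P^\vartheta_{\Delta+s_i'}f_l(X_j)\Big).$$

At stage $n$, let $\Theta$ be the set of points in $[\kappa,1]^p$ within distance $\beta$ of $\theta^{(n-1)}$. Take as $\theta^{(n)}$ the lexicographically first $\vartheta\in\Theta$ that satisfies (2.9) and

$$|E_l(\vartheta^\circ,\vartheta)|\le2\eta\beta\qquad\text{for all }l\text{ and all }\vartheta^\circ\in\Theta.\tag{D.1}$$

If there is none, return an arbitrary point.

Define $M_l(\vartheta^\circ,\vartheta)$ like $E_l$, with $P^\vartheta_{\Delta+s_i'}$ replaced by $P^\theta_\Delta P^\vartheta_{s_i'}$. For fixed arguments it is an average of martingale differences bounded by $2W$. Apply Lemma 4 to $g_l$ and to $f_l$, with $R=O(T+\log W)$, and apply Azuma's inequality to one point in each pair of cells. Outside a rare event, $|M_l|\le2\eta\beta$ for all $l$ and all $\vartheta^\circ,\vartheta$ within $2\beta$ of $\theta$.

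Suppose that the data are informative, that no rare event occurs, and that $\theta\in\Theta$. Since $E_l(\vartheta^\circ,\theta)=M_l(\vartheta^\circ,\theta)$, the true parameter satisfies (D.1), so the selection is possible. The selected point $\vartheta$ is admissible, and

$$E_l(\theta,\vartheta)=M_l(\theta,\vartheta)+\hat\mu[h_l^\vartheta]+\big(\hat D(\theta-\vartheta)\big)_l.$$

By (C.2), (D.1) and (2.7), we get $\alpha\|\vartheta-\theta\|_\infty\le(c_1+4)\eta\beta\le\alpha\beta/2$. Induction on $n$ completes the proof. □

*Proof of Theorem 4.* Let hypothesis $k$ give unit $k$ the rate $1-3\varepsilon$ and all other units the rate one. The stationary distribution is uniform in every case. A unit with rate $r$ changes its observed state with probability $(1-e^{-2r\Delta})/2$.

We compare each hypothesis with the model in which all rates are one. The Kullback–Leibler divergence per transition is bounded by the $\chi^2$ divergence, which is

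$$\frac{\big(e^{-2(1-3\varepsilon)\Delta}-e^{-2\Delta}\big)^2}{1-e^{-4\Delta}}\le37\,\varepsilon^2\Delta^2e^{-2\Delta}\le21\,\varepsilon^2e^{-\Delta}.$$

An estimate with error at most $\varepsilon$ identifies $k$. Fano's inequality therefore gives

$$21N\varepsilon^2e^{-\Delta}\ge\tfrac23\log p-\log2\ge\tfrac16\log p.\qquad\square$$
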